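# The estimation of the order of a translation mixture with an unknown self-decomposable kernel

Claude

*Autonomous unpublished manuscript*

We estimate the number of populations in a translation mixture on the real line, from independent observations, when the translated distribution (the kernel) is unknown. For a known kernel, Dacunha-Castelle and Gassiat proved the consistency and exponential convergence of a penalized Hankel criterion. We prove both properties for a modified criterion, assuming only that the kernel is self-decomposable. No moment, no symmetry and no bound on the order is required. A minimum distance estimator has the same properties for a larger class, which contains all infinitely divisible kernels whose Lévy measure has no atoms. We then determine how many observations are needed. Suppose that the kernel is self-decomposable with variance at most $\sigma^2$, the locations are at least $\Delta\le\sigma$ apart, the weights are at least $w$, and the order is at most a fixed $r\ge2$. As $w\to0$, the logarithm of the minimax sample size is equivalent to $\frac{64}{27}\sigma^6w^{-2}\Delta^{-6}$. For each fixed $\sigma$, this is attained by an estimator which uses none of $r,\sigma,\Delta,w$.

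*Keywords:* Hankel matrix; minimax sample size; mixture models; order estimation; self-decomposable distributions

## 1. Introduction

The number of populations found in a sample depends on the shape that one population is assumed to have. Consider the translation mixture

$$Q=\sum_{j=1}^r\pi_j\,G(\cdot-\theta_j)=\mu*G,\qquad \mu=\sum_{j=1}^r\pi_j\delta_{\theta_j},\tag{1}$$

with positive weights $\pi_j$ and distinct real locations $\theta_j$. The order $r$ is to be estimated from independent observations $X_1,\dots,X_n$ with distribution $Q$.

Dacunha-Castelle and Gassiat (1997, Theorems 1 and 2) constructed a consistent estimator which needs no upper bound on $r$. Under integrability and Lipschitz conditions, they proved that

$$\mathbb P(\hat r_n\ne r)\le C\exp\{-c\,n\,l(n)^2\}\tag{2}$$

for large $n$, where $l(n)\to0$ and $n^{1/2}l(n)\to\infty$. Their method starts from estimators of the moments of $\mu$, whose construction in model (1) uses the knowledge of $G$. They also treated consistency when $G$ is known up to scale and belongs to the class $\mathscr L$ of self-decomposable distributions.

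We show that membership of $\mathscr L$ is by itself sufficient. The results are the following.

1. The order is identifiable when $G$ is unknown in $\mathscr L$, and even in a much larger class of infinitely divisible distributions.
2. Consistency and (2) hold for every $G\in\mathscr L$, with a determinant criterion which estimates neither $\mu$ nor $G$. A minimum distance estimator covers the larger class.
3. For kernels in $\mathscr L$ with variance at most $\sigma^2$, separation at least $\Delta\le\sigma$, weights at least $w$ and order at most a fixed $r\ge2$, the minimax sample size $n^*$ satisfies
$$\log n^*\sim\frac{64}{27}\,\frac{\sigma^6}{w^2\Delta^6}\qquad(w\to0).\tag{3}$$

Most earlier work concerns kernels in a given parametric family. Moment matrices were studied by Lindsay (1989). Penalized likelihood is consistent (Keribin 2000), and Gassiat and van Handel (2013) removed the upper bound on the order and found the minimal order of the penalty. For Gaussian kernels, minimax results have been obtained by Liu and Zhang (2026) and Gassiat and Naulet (2026). For fixed $r$ and small $\Delta/\sigma$, the sample size is then of order $w^{-2}(\sigma/\Delta)^{4r-4}$.

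When $G$ is unknown, some restriction is necessary, since $Q=\delta_0*Q$. One possibility is to use additional structure in the observations. Gassiat and Rousseau (2016) estimate the order for an arbitrary $G$ when the hidden labels are dependent, under a condition which excludes independent observations. Kwon and Mbakop (2021) use several conditionally independent measurements of each individual.

The other possibility is to restrict $G$. For symmetric kernels, Bordes *et al.* (2006) and Hunter *et al.* (2007) give identifiability conditions for two or three populations, the order being given. The closest result to ours is that of Balabdaoui and Butucea (2014), who proved that $r$ and $\mu$ are identifiable when $G$ has a centred Pólya frequency density. These densities form a subclass of $\mathscr L$ whose members are log-concave and have exponentially bounded tails. We know of no earlier identifiability theorem, order estimator or minimax bound for a kernel unknown in $\mathscr L$.

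Section 2 presents the estimators and their convergence. Section 3 gives the two bounds behind (3). Examples follow in Section 4, and the scope of the results is discussed in Section 5. All proofs are in Section 6.

## 2. General method of estimation

Write $\varphi_P(t)=\int e^{itx}P(dx)$ for a finite measure $P$, and let $Q_n$ be the empirical distribution. Let $\mathscr I$ be the set of infinitely divisible distributions on $\mathbb R$, point masses included. Let $\mathscr I_0$ consist of those whose Lévy measure $\nu$ satisfies

$$\sum_{|x|>1}e^{c|x|}\,\nu(\{x\})<\infty\quad\text{for every }c>0.\tag{4}$$

This condition concerns only the atoms of $\nu$, so it requires no moment of $G$.

A distribution belongs to $\mathscr L$ if and only if it belongs to $\mathscr I$ and $\nu$ has a density $k(x)/|x|$, with $k$ non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$ (Sato 1999, Corollary 15.11). Hence $\mathscr L\subset\mathscr I_0$.

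**Proposition 1.** *Let $\mu$ and $\tilde\mu$ be probability measures with finite support, $G\in\mathscr I_0$ and $\tilde G\in\mathscr I$. If $\mu*G=\tilde\mu*\tilde G$, then $\tilde\mu$ is a translate of $\mu$.*

No single value of $c$ in (4) would suffice. Indeed, for $z=e^{it}$ and $0<q<1$,

$$\frac{1+qz}{1+q}\cdot\frac{1-q^2}{1-q^2z^2}=\frac{1-q}{1-qz}.\tag{5}$$

Thus a mixture of two translates of a geometric distribution is infinitely divisible. Here $\nu(\{2k\})=q^{2k}/k$, and the series in (4) converges if $q<e^{-c}$.

We now describe the criterion. Every matrix $(\varphi_\mu(T+u_j+v_k))_{j,k}$ has rank at most $r$. The data give access to $\varphi_\mu\varphi_G$, and we cannot divide by $\varphi_G$. However, if $G\in\mathscr L$, then $\log\varphi_G$ is within $O(1/T)$ of a quadratic polynomial on $[T,T+2]$ (Lemma 2). Up to factors depending only on the row or on the column, the kernel then acts as $e^{cu_jv_k}$ for one complex number $c$. High frequencies were used in a similar spirit by Butucea and Matias (2005) to estimate an unknown noise level.

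Let $l(n)\in(0,1)$ tend to $0$, and put $T_n=\{\log(1/l(n))\}^{1/3}$. For $c\in\mathbb C$ and $u,v\in[0,1]^{p+1}$, define

$$H_n(c,u,v)_{j,k}=\varphi_{Q_n}(T_n+u_j+v_k)\,e^{cu_jv_k},\qquad 0\le j,k\le p.$$

For $c=0$ and $u_j=v_j=j/p$, this is a Hankel matrix of empirical trigonometric moments. We normalize the determinant by the sum of the moduli of its terms:

$$\mathcal R(H)=\frac{|\det H|}{\sum_\tau\prod_j|H_{j,\tau(j)}|}\in[0,1],$$

where $\tau$ runs over the permutations and $0/0=0$. Set

$$L_n(p)=\inf_{c\in\mathbb C}\iint\mathcal R(H_n(c,u,v))\,du\,dv,\qquad J_n(p)=L_n(p)+p\,T_n^{-1/2},$$

and let $\hat r_n$ be the smallest minimizer of $J_n$ over all $p\ge1$.

**Theorem 1.** *Assume (1) with $G\in\mathscr L$. There is an integer $n_0$, depending on $Q$ and $l(\cdot)$, such that*

$$\mathbb P(\hat r_n\ne r)\le3\exp\{-n\,l(n)^2/2\}\qquad\text{for }n\ge n_0.$$

*Moreover, $\hat r_n\to r$ almost surely if*

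$$n\,l(n)^2/\log\log n\to\infty.\tag{6}$$

A second estimator covers $\mathscr I_0$ and leads to explicit sample sizes. Define

$$d(P,P')^2=\int|\varphi_P(t)-\varphi_{P'}(t)|^2\,\frac{dt}{\pi(1+t^2)}.$$

Let $\mathscr G$ be either $\mathscr L$ or $\mathscr I$. Let $\mathscr M_p$ be the set of all $\tilde\mu*\tilde G$ such that $\tilde G\in\mathscr G$ and $\tilde\mu$ is supported by at most $p$ points. Put

$$\bar r_n=\min\{p\ge1:\ d(Q_n,\mathscr M_p)\le l(n)\},\qquad \Gamma=d(Q,\mathscr M_{r-1}),$$

with $\Gamma=\infty$ if $r=1$. Rules of this kind are classical (Donoho 1988; Chen and Kalbfleisch 1996). What has to be proved here is that $\Gamma$ is positive, and then how large it is.

**Theorem 2.** *Assume (1) with $G\in\mathscr G\cap\mathscr I_0$. Then $\Gamma>0$, and*

$$\mathbb P(\bar r_n>r)\le3\exp\{-n\,l(n)^2/2\}\quad\text{for every }n,$$

$$\mathbb P(\bar r_n<r)\le3\exp\{-n\Gamma^2/8\}\quad\text{whenever }l(n)\le\Gamma/2.$$

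*Under (6), $\bar r_n\to r$ almost surely.*

*Remark.* The first bound does not depend on $Q$. Thus $\bar r_n$ is a lower confidence bound for the order at every sample size.

## 3. Optimal sample size

In this section $\mathscr G=\mathscr L$. For $0<\Delta\le\sigma$ and $0<w<1$, put

$$\Lambda=\frac{\sigma^6}{w^2\Delta^6}.$$

We call $\mu$ *$(\Delta,w)$-separated* if its atoms are at mutual distances at least $\Delta$ and have weights at least $w$. The diameter of its support is not restricted.

**Theorem 3.** *Assume (1), where $r\ge2$, $G\in\mathscr L$, $\mu$ is $(\Delta,w)$-separated and $\Delta\le\sigma$.*

(i) *If $|\varphi_G(t)|^2\ge\exp(-1-\sigma^2t^2)$ for all $t$, then*
$$(\sigma+\sigma^{-1})\,\Gamma^2\ge\exp(-C_r\Lambda),$$
*where $C_r$ depends only on $r$.*

(ii) *For every $\varepsilon>0$ there is $w_0(r,\varepsilon)>0$ such that, if $w\le w_0$ and $G$ has variance at most $\sigma^2$, then*
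$$(\sigma+\sigma^{-1})\,\Gamma^2\ge\exp\{-(\tfrac{64}{27}+\varepsilon)\Lambda\}.$$

Every infinitely divisible distribution satisfies the condition in (i) for some $\sigma$. Indeed, if $a$ is the variance of its Gaussian part, then for every $b>0$

$$-\log|\varphi_G(t)|^2\le t^2\Big(a+\int_{|x|\le b}x^2\,\nu(dx)\Big)+4\nu(|x|>b).\tag{7}$$

If the variance is at most $\sigma^2$, letting $b\to\infty$ bounds the left-hand side by $\sigma^2t^2$.

Let $\mathscr P_r(\sigma,\Delta,w)$ be the set of mixtures of order at most $r$ with a $(\Delta,w)$-separated mixing distribution and a kernel in $\mathscr L$ of variance at most $\sigma^2$.

**Theorem 4.** *For $r\ge2$ and $\varepsilon\in(0,1/2)$, there is $w_0(r,\varepsilon)>0$ with the following property. If $w\le w_0$ and $\Delta\le\sigma$, then $\mathscr P_r(\sigma,\Delta,w)$ contains two mixtures, of orders $r$ and $r-1$, such that for*

$$n\le\exp\{(\tfrac{64}{27}-\varepsilon)\Lambda\}$$

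*every estimator of the order is wrong with probability at least $1/2-\varepsilon$ under one of them.*

Let $n^*$ be the least $n$ for which some estimator has error probability at most $1/4$ throughout $\mathscr P_r(\sigma,\Delta,w)$.

**Corollary 1.** *For fixed $r\ge2$, (3) holds uniformly in $0<\Delta\le\sigma$. Fix also $\sigma$ and $\varepsilon>0$, and take $l(n)=n^{-1/2}\log n$. For sufficiently small $w$, all $\Delta\le\sigma$ and all $n\ge\exp\{(\frac{64}{27}+\varepsilon)\Lambda\}$,*

$$\sup_{Q\in\mathscr P_r(\sigma,\Delta,w)}\mathbb P(\bar r_n\ne\text{order of }Q)\le6\exp\{-(\log n)^2/2\}.$$

*Remark.* For fixed $\Delta\le\sigma$, the smallest weight that can be detected uniformly is therefore equivalent to $\{2\sigma/(\sqrt3\,\Delta)\}^3(\log n)^{-1/2}$. For fixed small $w$, the smallest separation is of order $\sigma(\log n)^{-1/6}$. In contrast with the case of a known Gaussian kernel, this exponent does not depend on $r$.

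## 4. Examples

### 4.1. Translation mixtures

The class $\mathscr L$ contains the Gaussian, stable, Student, Laplace, logistic, Gumbel, gamma and log-normal distributions. It is closed under affine maps, convolution and weak limits (Steutel and van Harn 2004). One estimator therefore serves for all these kernels, and it remains valid when an unknown independent noise of class $\mathscr L$ is added to the observations.

Pólya frequency densities are limits of convolutions of Gaussian distributions and affine images of exponential distributions (Schoenberg 1951). Thus Proposition 1 contains the identifiability theorem of Balabdaoui and Butucea (2014). Theorem 2 with $\mathscr G=\mathscr I$ also covers Poisson kernels, and compound Poisson kernels with any continuous jump distribution.

### 4.2. Scale mixtures

Suppose that $X=\theta Y$, where $\theta$ takes $r$ positive values, is independent of $Y$, and $Y\ne0$ almost surely. Then $\log|X|$ follows model (1). The logarithm of a gamma variable is self-decomposable (Shanbhag and Sreehari 1977). Theorems 1 and 2 therefore apply whenever $|Y|$ is a product of powers of independent gamma variables. This includes the centred Gaussian, Student, gamma and Weibull scale families, and the family need not be specified.

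### 4.3. Multivariate mixtures

Let $G$ be self-decomposable on $\mathbb R^s$. Its one-dimensional projections belong to $\mathscr L$. A direction drawn uniformly, independently of the data, separates the $r$ locations almost surely. Under (6), both estimators applied to the projected sample converge almost surely to $r$. The reduction by projection is that of Dacunha-Castelle and Gassiat (1997, Proposition 2).

## 5. Further considerations

### 5.1. The role of self-decomposability

Section 3 has no analogue for $\mathscr I_0$. Take $q=1/3$ in (5), and restrict the Lévy measures of the two geometric distributions to $[0,b]$. This gives kernels in $\mathscr I_0$ with variances less than $1$, which converge in total variation to the geometric distributions as $b\to\infty$. We obtain mixtures of orders $2$ and $1$, with $\sigma=\Delta=1$ and $w=1/4$, which are arbitrarily close in total variation. On $\mathscr I_0$ the order can thus be estimated consistently, but the minimax sample size is infinite.

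### 5.2. Scope of the results

Our results concern translation mixtures and the models that reduce to them. They do not cover general exponential families, and they do not improve the rates available for a known kernel. The constant $64/27$ is established for fixed $r$ and $w\to0$. It is attained by $\bar r_n$, which requires an infinite-dimensional minimization. We claim no optimality for $\hat r_n$, and we have not studied the numerical behaviour of either estimator.

## 6. Proofs

An *exponential sum with $N$ terms* is a function $F(t)=\sum_{j\le N}z_je^{i\xi_jt}$ with complex $z_j$ and real $\xi_j$. We use the Turán–Nazarov inequality (Nazarov 1994). There is an absolute constant $A\ge1$ such that, for every interval $I$ and every $Z\subset I$ of Lebesgue measure $|Z|>0$,

$$\sup_I|F|\le\big(A|I|/|Z|\big)^{N}\sup_Z|F|.\tag{8}$$

In particular, if $F\not\equiv0$ and $\eta>0$,

$$\big|\{t\in I:\ |F(t)|\le\eta\sup\nolimits_I|F|\}\big|\le A\eta^{1/N}|I|.\tag{9}$$

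Throughout, $f=\varphi_\mu$, $g=\varphi_{\tilde\mu}$, $\varphi_G=e^\psi$ and $\varphi_{\tilde G}=e^{\tilde\psi}$, where $\psi$ and $\tilde\psi$ are the Lévy–Khintchine exponents. We put $\Psi=\psi-\tilde\psi$. A tilde marks every quantity attached to $\tilde\mu$ or $\tilde G$.

**Proof of Proposition 1.** We have $g=fe^\Psi$. The function $\Psi(t+1)+\Psi(t-1)-2\Psi(t)$ is the Fourier transform of the finite real measure

$$M=-(a-\tilde a)\delta_0-2(1-\cos x)(\nu-\tilde\nu)(dx).$$

Hence

$$g(t+1)g(t-1)f(t)^2=f(t+1)f(t-1)g(t)^2\exp\varphi_M(t).$$

The two products of $f$ and $g$ are Fourier transforms of finitely supported measures, and their zeros are isolated. Taking the atomic part is a continuous homomorphism of the convolution algebra of finite measures. The identity therefore remains true when $M$ is replaced by its atomic part.

It follows that the continuous part $M^c$ satisfies $\exp\varphi_{M^c}\equiv1$. Since $\varphi_{M^c}$ is continuous and real at $0$, we get $M^c=0$. Thus $\nu$ and $\tilde\nu$ have the same continuous part. After cancelling the corresponding factor, we may assume that both are purely atomic.

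An infinitely divisible distribution has all exponential moments if and only if its Lévy measure has them on $\{|x|>1\}$, and its exponent is then entire (Sato 1999, Theorem 25.17). By (4), $G$ has all exponential moments. So has $\mu*G=\tilde\mu*\tilde G$, and hence so has $\tilde G$. Thus $\Psi$ is entire, and $f$ and $g$ have the same complex zeros, with multiplicities.

We conclude as in Gassiat and Rousseau (2016). Both functions have exponential type, so Hadamard's theorem gives $g(t)=e^{bt}f(t)$, and $b=g'(0)-f'(0)$ is purely imaginary. □

The first lemma is a standard bound for kernel distances (compare Gretton *et al.* 2012).

**Lemma 1.** *For every $Q$ and $x>0$, $\mathbb P(d(Q_n,Q)\ge x)\le3e^{-nx^2/2}$. Under (6), almost surely $d(Q_n,Q)\le l(n)$ for all large $n$.*

**Proof.** We have $\mathbb E\,d(Q_n,Q)^2\le1/n$ and $d(\delta_x,\delta_y)^2=2-2e^{-|x-y|}$. Changing one observation thus changes $d(Q_n,Q)$ by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid 1989) bounds the probability by $\exp\{-(\sqrt n\,x-1)_+^2\}\le3e^{-nx^2/2}$.

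The variable $Z_n=n\,d(Q_n,Q)$ is the norm of a martingale, and the tail bound gives $\mathbb E\exp\{Z_n^2/(4n)\}\le C$. By Doob's inequality,

$$\mathbb P\Big(\max_{n\le N}Z_n^2\ge8N\log\log N\Big)\le C(\log N)^{-2}.$$

Apply the Borel–Cantelli lemma along $N=2^k$. □

Now let $G\in\mathscr L$. Let $\rho$ be the measure on $\mathbb R\setminus\{0\}$ whose tails on the two half-lines are given by $k$. This is the Lévy measure of the driving process of Jurek and Vervaat (1983). Then $\nu$ is the image of $\rho(dx)\,dy/y$, $0<y<1$, under $(x,y)\mapsto xy$. For $\lambda\in[1/2,1)$, define

$$D(t)=-2\operatorname{Re}\psi(t),\qquad V=a+\int_{|x|\le1}x^2\,\nu(dx)=a+\tfrac12\int\min(x^2,1)\,\rho(dx),$$

$$V_\lambda=a+\tfrac12\int_{|x|\le\lambda}x^2\,\rho(dx),\qquad B=\rho(|x|>\lambda).$$

These quantities satisfy

$$V_\lambda+\lambda^2B/2\le V.\tag{10}$$

**Lemma 2.** (a) *The function $D$ is non-decreasing on $\mathbb R^+$, and*

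$$D(t)\ge(1-t^2/24)\,t^2V\quad(0\le t\le1),\qquad D(t)\le D(s)+V_\lambda t^2+4B\log(t/s)\quad(0<s\le t).$$

(b) *On $(0,\infty)$ we have $\psi=h+\zeta$, where $h$ is smooth,*

$$|\zeta(t)|\le\frac B{\lambda t},\qquad h'''(t)=\frac1t\int e^{itx}M(dx)-\frac{2B}{t^3},$$

*and $M$ is a real measure on $[-\lambda,\lambda]$ of total variation at most $4V$.*

**Proof.** For some real $b$ we have $\psi=\psi_1+\psi_2$, with

$$\psi_1(t)=ibt-\frac{at^2}2+\int_{|x|\le\lambda}\int_0^1(e^{itxy}-1-itxy)\frac{dy}y\,\rho(dx),$$

$$\psi_2(t)=\int_{|x|>\lambda}\int_0^t\frac{e^{isx}-1}s\,ds\,\rho(dx).$$

Thus $D(t)=at^2+2\int\ell(t|x|)\rho(dx)$, where $\ell(z)=\int_0^z(1-\cos y)\,dy/y$. The function $\ell$ is increasing, and $z^2/4-z^4/96\le\ell(z)\le z^2/4$. Replacing $|x|$ by $\min(|x|,1)$ gives the lower bound in (a). For the upper bound, use $\ell(z)\le z^2/4$ when $|x|\le\lambda$, and $\ell(t|x|)-\ell(s|x|)\le2\log(t/s)$ otherwise.

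For (b), put $\zeta(t)=-\int_{|x|>\lambda}\int_t^\infty e^{isx}s^{-1}ds\,\rho(dx)$. By a rotation of the contour, the inner integral equals $ie^{itx}\int_0^\infty e^{-y}(tx+iy)^{-1}dy$, whose modulus is at most $1/(t|x|)$. Moreover, $h=\psi-\zeta$ equals $\psi_1-B\log t$ up to a constant. An integration by parts in $y$ gives

$$t\,\psi_1'''(t)=-\int_{|x|\le\lambda}x^2\Big(e^{itx}-2\int_0^1y\,e^{itxy}dy\Big)\rho(dx),$$

which defines $M$. □

**Proof of Theorem 1.** By Lemma 1, it suffices to show that, for large $n$, $d(Q_n,Q)\le l(n)$ implies $\hat r_n=r$. Consider any deterministic sequence of samples, with sizes tending to infinity, for which $d(Q_n,Q)\le l(n)=e^{-T^3}$, where $T=T_n$. We prove that

$$L_n(r)=O(1/T),\qquad\liminf L_n(p)>0\quad(1\le p<r).\tag{11}$$

Since $L_n\ge0$, this implies that eventually $J_n(p)>J_n(r)$ for all $p\ne r$, as required.

By (9) applied on $[0,T+2]$, we have $|f|\ge T^{-2r}$ outside a set of measure $O(1/T)$. On $[T,T+2]$, (7) gives $|\varphi_G|\ge e^{-CT^2}$. On the same interval, Chebyshev's inequality gives $|\varphi_{Q_n}-\varphi_Q|\le e^{-T^3/2}$ outside a set of measure $O(T^2e^{-T^3})$. Together with Lemma 2(b), these bounds yield

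$$\varphi_{Q_n}(T+y)=f(T+y)\exp\{h(T)+h'(T)y+h''(T)y^2/2\}\,\{1+O(1/T)\},$$

uniformly for $y\in[0,2]$ outside a set of measure $O(1/T)$. This expansion then holds at all the points $y=u_j+v_k$, except for a set of $(u,v)$ of measure $O(1/T)$.

The ratio $\mathcal R$ is unchanged when rows or columns are multiplied by non-zero numbers. It changes by $O(\eta)$ when each entry is multiplied by a factor $1+O(\eta)$. Shifting $c$ by $h''(T)$, we obtain, for fixed $p$,

$$L_n(p)=\inf_c\iint\mathcal R\big((f(T+u_j+v_k)e^{cu_jv_k})_{j,k}\big)\,du\,dv+O(1/T).$$

For $p=r$ and $c=0$ the determinant vanishes. This proves the first part of (11).

Let $p<r$, and suppose that the integral tends to $0$ along a subsequence, for some values $c_n$. We may assume that $f(T+y)\to F(y)=\sum_mz_me^{i\theta_my}$, where $|z_m|=\pi_m$. For almost every $(u,v)$, no $F(u_j+v_k)$ vanishes, so we may replace $f(T+\cdot)$ by $F$. The integrand becomes

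$$\mathcal R_n=\frac{|\sum_\tau a_\tau e^{c_nq_\tau}|}{\sum_\tau|a_\tau e^{c_nq_\tau}|},\qquad a_\tau=\operatorname{sgn}(\tau)\prod_jF(u_j+v_{\tau(j)}),\quad q_\tau=\sum_ju_jv_{\tau(j)}.$$

For $\tau\ne\tau'$, the polynomial $q_\tau-q_{\tau'}$ is not constant, so it maps Lebesgue measure on the cube to an absolutely continuous measure. Along a further subsequence, one of three cases occurs.

* $|\operatorname{Re}c_n|\to\infty$. One term dominates almost everywhere, so $\mathcal R_n\to1$.
* $\operatorname{Re}c_n$ converges and $|\operatorname{Im}c_n|\to\infty$. Replace $\operatorname{Re}c_n$ by its limit and expand $\mathcal R_n^2$. The integrals of the cross terms tend to $0$ by the Riemann–Lebesgue lemma. The diagonal terms sum to at least $1/(p+1)!$, and $\mathcal R_n\ge\mathcal R_n^2$.
* $c_n\to c$. Then $\det(F(u_j+v_k)e^{cu_jv_k})$ vanishes identically. For each $u$, the $p+1$ functions $y\mapsto\sum_mz_me^{i\theta_mu_j}e^{(i\theta_m+cu_j)y}$ are therefore linearly dependent on $[0,1]$. Take $u_j=j\eta$ with $\eta>0$ small. If $c\ne0$, all the exponents $i\theta_m+cu_j$ are distinct. If $c=0$, the Vandermonde matrix $(e^{i\theta_mj\eta})_{j,m}$ has rank $p+1$. Either way, the functions are independent.

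Each case is contradictory, which proves (11). □

**Proof of Theorem 2.** Suppose that $\Gamma=0$. Since $d$ metrizes weak convergence, there are $\mu_k*G_k\in\mathscr M_{r-1}$ converging weakly to $Q$. Translate the two factors in opposite directions so that $\mu_k(\{0\})\ge1/r$. Then $G_k\le r\,\mu_k*G_k$, so $(G_k)$ is tight, and hence so is $(\mu_k)$. The class $\mathscr I$ is weakly closed. Passing to a subsequence gives $Q=\tilde\mu*\tilde G$, with $\tilde G\in\mathscr I$ and $\tilde\mu$ supported by at most $r-1$ points. This contradicts Proposition 1.

If $\bar r_n>r$, then $d(Q_n,Q)>l(n)$. If $\bar r_n<r$, then $d(Q_n,Q)\ge\Gamma-l(n)$. Lemma 1 gives the remaining assertions. □

For Theorem 3 we need to know that a ratio of two exponential sums cannot imitate the exponential of a large quadratic polynomial. The frequencies need not be separated or bounded.

**Lemma 3.** *For each $r$ there are $\eta,C>0$ with the following property. Let $f,g$ be non-zero exponential sums with at most $r$ terms, $P$ a complex polynomial of degree at most $2$, and $I=[-1,1]$. If $\|ge^{-P}-f\|_{L^2(I)}\le\eta\sup_I|f|$, then*

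$$|P''|\le C,\qquad|\operatorname{Re}P'(0)|\le C,\qquad\sup_I\Big|\operatorname{Re}P-\log\frac{\sup_I|g|}{\sup_I|f|}\Big|\le C.$$

**Proof.** Adding a real constant to $P$, we may normalize $\sup_I|f|=\sup_I|g|=1$. By (9), there is $\eta_0=\eta_0(r)\in(0,1)$ such that $|f|,|g|\ge\eta_0$ outside a subset of $I$ of measure at most $1/2$. If $\eta\le\eta_0/4$, then $|ge^{-P}-f|\le\eta_0/2$ outside a set of measure at most $1/4$. Hence $|\operatorname{Re}P|\le\log(2/\eta_0)$ on a set of measure at least $1$. This set contains three points at mutual distances at least $1/4$, and interpolation at these points bounds the coefficients of $\operatorname{Re}P$.

It remains to bound $\operatorname{Im}P''$. We now have $\|g-fe^P\|_{L^2(I)}\le C\eta$ and $\|g\|_{L^2(I)}\ge\eta_0$. For $\eta$ small enough, it follows that

$$\Big|\int_If\bar g\,e^P\Big|\ge\eta_0^2/2.$$

Let $\omega$ be the characteristic function of a fixed smooth even density supported in $[-1,1]$. It decreases rapidly, and $\omega\ge1/2$ on $I$. By (8), $|f\bar g(t)|\le C(1+|t|)^{2r}$ on $\mathbb R$, so $\|f\bar g\omega\|_{L^1(\mathbb R)}\le C$. Therefore $f\bar g\omega(t)=\int e^{it\xi}b(\xi)\,d\xi$, where $|b|\le C$ and $b$ is supported by at most $r^2$ intervals of length $2$. In particular, $\|b\|_1\le C$.

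Van der Corput's lemma (Stein 1993, Chapter VIII) states that $|\int_Ie^{i\Phi}\alpha|\le C\gamma^{-1/2}(\sup_I|\alpha|+\int_I|\alpha'|)$ if $\Phi$ is real and $|\Phi''|\ge\gamma>0$. Apply it with $\Phi=t\xi+\operatorname{Im}P$ and $\alpha=e^{\operatorname{Re}P}/\omega$, and integrate against $|b(\xi)|$. This gives $\eta_0^2/2\le C|\operatorname{Im}P''|^{-1/2}$. □

**Proof of Theorem 3.** The hypotheses remain true when $w$ is decreased. It is thus enough to prove (i) for $w$ below a threshold depending on $r$, and then to enlarge $C_r$.

We treat both parts together. Put $m=1$ in case (ii). In case (i), let $m=m_r\ge1$ be the explicit constant given in Step 1. Fix $\kappa'>\frac{64}{27}m^3$. We must exclude the existence of a sequence of instances with $w\to0$, and of mixtures $\tilde Q=\tilde\mu*\tilde G\in\mathscr M_{r-1}$, such that

$$(\sigma+\sigma^{-1})\,d(Q,\tilde Q)^2\le e^{-\kappa'\Lambda}.\tag{12}$$

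Choose $\kappa$ and $\lambda\in[1/2,1)$ with

$$\tfrac{64}{27}m^3\lambda^{-6}<\kappa<\kappa',\qquad4\lambda^{-3}<5.$$

Limits are taken along the sequence, and constants do not depend on the position in it.

Divide the observations by $\Delta$, and put $S=\sigma^2/\Delta^2\ge1$ and $T_0=S/w$, so that $\Lambda=ST_0^2$. The atoms of $\mu$ are now at least $1$ apart, and $D(t)\le1+St^2$. In case (ii), we also have $D(t)\le St^2$ and $V\le S$.

Let $T$ be the largest $t\le5mT_0$ with $D(t)\le\kappa\Lambda$. Since $D(T_0)\le1+\Lambda$, we have $T\ge T_0$. Put

$$E=ge^{-\Psi}-f=(\varphi_{\tilde Q}-\varphi_Q)e^{-\psi}.$$

After the change of scale, (12) gives

$$\int_0^T|E|^2\le\pi T^2S^{1/2}e^{-(\kappa'-\kappa)\Lambda}.\tag{13}$$

This is smaller than any fixed power of $1/T$, and hence of $w$.

*Step 1: a first bound on $\tilde V$.* Fix $\tau\in(0,1]$ and put $\eta_r=(4A)^{-r}$. Since $f(0)=1$, (9) on $[0,\tau]$ and (13) provide $t_1\in[\tau/2,\tau]$ with $|f(t_1)|\ge\eta_r$ and $E(t_1)=o(1)$. At this point,

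$$\tilde D(t_1)-D(t_1)=2\log\frac{|g(t_1)|}{|f(t_1)+E(t_1)|}.\tag{14}$$

Take $\tau=1$ and use $|g|\le1$. Eventually both $D(t_1)$ and $\tilde D(t_1)$ are at most $1+S+2\log(2/\eta_r)$. Lemma 2(a) then gives

$$D(\tfrac12),\ \tilde D(\tfrac12),\ V,\ \tilde V\ \le\ m_rS,\qquad m_r=10\{1+\log(2/\eta_r)\}.\tag{15}$$

By (10), $B+\tilde B=O(S)$.

*Step 2: $\Psi$ is almost linear at high frequencies.* With the notation of Lemma 2(b), put $h_*=h-\tilde h$, $\zeta_*=\zeta-\tilde\zeta$ and $M_*=M-\tilde M$. Then $\Psi=h_*+\zeta_*$. On $[T/2,T]$, both $h_*'''$ and $\zeta_*$ are $O(S/T)=O(w)$.

Put $K_0=w^{-1/4}$ and let $t_0\in[T/2+K_0,T-K_0]$. Let $P$ be the Taylor polynomial of degree $2$ of $y\mapsto h_*(t_0+K_0y)$ at $0$. Then

$$\Psi(t_0+K_0y)=P(y)+O(w^{1/4})\qquad(|y|\le1).$$

By (8), the suprema of $|f|$ and $|g|$ on $[t_0-K_0,t_0+K_0]$ lie between $(AT)^{-r}$ and $1$. Since $ge^{-P}=(f+E)e^{\Psi-P}$, (13) shows that Lemma 3 applies in the variable $y$. Uniformly in $t_0$, we obtain

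$$h_*''(t_0)=O(w^{1/2}),\qquad\operatorname{Re}h_*'(t_0)=O(w^{1/4}),\qquad\sup_{[T/2,T]}|\operatorname{Re}\Psi|=O(\log T).\tag{16}$$

*Step 3: the sharp bound on $\tilde V$.* We claim that

$$V+\tilde V\le\{2m+o(1)\}S.\tag{17}$$

In case (i), this follows from (15). In case (ii), fix $\tau$, take $t_1$ as in Step 1, and consider

$$F(t)=|g(t+t_1)f(t)|^2-|g(t)f(t+t_1)|^2.$$

This is an exponential sum with at most $2r^4$ terms.

For $t\in[0.6T,0.9T]$, (16) and the bound on $\zeta_*$ give $\operatorname{Re}\Psi(t+t_1)-\operatorname{Re}\Psi(t)=o(1)$ uniformly. By (13) and (16), $g-fe^\Psi=Ee^\Psi$ tends to $0$ in $L^2[T/2,T]$. It is therefore uniformly $o(1)$ at both $t$ and $t+t_1$, outside a set of $t$ of measure $o(1)$. As $|f|,|g|\le1$, it follows that $F=o(1)$ uniformly on a subset of $[0,T]$ of measure at least $T/4$.

Now (8) gives $F(0)=|g(t_1)|^2-|f(t_1)|^2=o(1)$. By (14), $\tilde D(t_1)\le St_1^2+o(1)$. Lemma 2(a) then yields $\limsup\tilde V/S\le(1-\tau^2/24)^{-1}$. Since $\tau$ is arbitrary, (17) follows.

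*Step 4: a missing atom forces jumps.* We prove that

$$B+\tilde B\ge\{1-o(1)\}\lambda wT.\tag{18}$$

Put $t_0=T-K_0$, $\beta=\operatorname{Im}h_*'(t_0)$ and $K=w^{-1/10}$. The $r$ open intervals of length $1$ centred at the points $\theta_j+\beta$ are disjoint. One of them, say the first, contains none of the at most $r-1$ atoms $\tilde\theta_k$ of $\tilde\mu$. Thus $\xi_k=\tilde\theta_k-\theta_1-\beta$ satisfies $|\xi_k|\ge1/2$.

Fix a smooth density $\chi$ supported in $[-1,1]$, and define

$$W(u)=\prod_k\Big(1+\frac1{i\xi_k}\frac d{du}\Big)\,\frac1K\chi\Big(\frac uK\Big).$$

The integral $\int e^{i\xi u}W(u)\,du$ has the factor $\prod_k(1-\xi/\xi_k)$. Hence

$$\int g(t_0+u)\,e^{-i(\theta_1+\beta)u}\,W(u)\,du=0.\tag{19}$$

For $|u|\le K$, write $h_*(t_0+u)=h_*(t_0)+i\beta u+P_0(u)+R(u)$, where

$$P_0(u)=u\operatorname{Re}h_*'(t_0)+\tfrac12u^2h_*''(t_0),\qquad R(u)=\frac{u^3}2\int_0^1(1-y)^2h_*'''(t_0+uy)\,dy=O(wK^3).$$

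Put $U=We^{P_0}$. By (16), and because $K\to\infty$ and $Kw^{1/4}\to0$, the function $z\mapsto KU(Kz)$ converges uniformly to $\chi$, together with each of its derivatives. In particular, for fixed $N$,

$$\int U=1+o(1),\qquad\int|U|=1+o(1),\qquad\int|U^{(N)}|=O(K^{-N}).$$

Substitute $g=(f+E)e^\Psi$ in (19) and divide by $e^{h_*(t_0)}$. The contribution of $E$ is $o(w)$ by (13). Also $e^{R+\zeta_*}=1+R+\zeta_*+O(w^2K^6)$, and $w^2K^6=o(w)$. Using $|f|\le1$ and the bound on $\zeta_*$ from Lemma 2(b), we get

$$\Big|\sum_j\pi_je^{i\theta_jt_0}\int e^{i(\theta_j-\theta_1)u}\,U(1+R)\,du\Big|\le\{1+o(1)\}\frac{B+\tilde B}{\lambda T}+o(w).\tag{20}$$

For $j=1$, the integral is $1+o(1)$. For $j\ne1$, put $\theta=\theta_j-\theta_1$, so that $|\theta|\ge1$. Eleven integrations by parts give $\int e^{i\theta u}U\,du=O(K^{-11})=o(w)$. By Lemma 2(b),

$$\int e^{i\theta u}UR\,du=\frac12\int e^{it_0x}\int_0^1(1-y)^2\int e^{i(\theta+xy)u}\frac{u^3U(u)}{t_0+uy}\,du\,dy\,M_*(dx)+O\Big(\frac{SK^3}{T^3}\Big).$$

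Here $|\theta+xy|\ge1-\lambda$, so four integrations by parts bound the innermost integral by $O(1/(KT))$. As $M_*$ has total variation $O(S)$, the whole expression is $O(w/K)+O(w^3K^3)=o(w)$.

The left-hand side of (20) is therefore $\pi_1\{1+o(1)\}+o(w)$. Since $\pi_1\ge w$, this proves (18).

*Step 5: conclusion.* Put $x=T/T_0\in[1,5m]$, so that $wT=xS$. By (10), (17) and (18),

$$0\le V_\lambda+\tilde V_\lambda\le\{2m-\lambda^3x/2+o(1)\}S.$$

Hence $x\le4m\lambda^{-3}+o(1)<5m$. By the definition of $T$, this forces $D(T)=\kappa\Lambda$. By (16), $\tilde D(T)=D(T)+O(\log T)$. Lemma 2(a) with $s=1/2$, together with (15), gives

$$2\kappa\Lambda\le(V_\lambda+\tilde V_\lambda)T^2+O(S\log T).$$

Since $ST^2=x^2\Lambda$ and $S\log T=o(\Lambda)$, we obtain

$$\kappa\le x^2\Big(m-\frac{\lambda^3x}4\Big)+o(1)\le\frac{64}{27}m^3\lambda^{-6}+o(1),$$

the maximum being attained at $x=8m/(3\lambda^3)$. This contradicts the choice of $\kappa$. □

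**Proof of Theorem 4.** We construct two mixtures whose characteristic functions agree on a long interval. Three known devices are used: signed Lévy measures (see Lindner *et al.* 2018), the triangular wave behind M. Riesz's proof of Bernstein's inequality, and a heavy-tailed factor as in deconvolution lower bounds (Fan 1991).

Rescale so that $\Delta=1$ and the variance bound is $S=\sigma^2/\Delta^2$. All limits are as $w\to0$, uniformly in $S\ge1$. Define $\mu$ and $\tilde\mu$ by

$$f(t)=1+w\sum_{j=1}^{r-1}(e^{ijt}-1),\qquad g(t)=f(t)-w(e^{it}-1).$$

For $w\le1/r$ they are $(1,w)$-separated, with $r$ and $r-1$ atoms respectively.

Consider the Banach algebra of series $\sum_{k\ge0}c_ke^{ikt}$ with real coefficients and norm $\sum(1+k)^3|c_k|$. In this algebra,

$$\Phi:=\log(f/g)=w(e^{it}-1)+O(w^2).$$

Thus $\Phi''$ and $\Phi'''$ are Fourier transforms of measures of total variation $w\{1+o(1)\}$. Also $\Phi(0)=0$ and $\Phi'(0)=iw$.

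Put $T=8S/(3w)$ and

$$\Theta(t)=\frac{8T}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi t}{2T}.$$

This function equals $t$ on $[-T,T]$, and it is the Fourier transform of a measure of total variation $T$. Define a measure $N$ by $\varphi_N=-2\Phi''-\Theta\Phi'''$. It is real, because $\varphi_N(-t)=\overline{\varphi_N(t)}$. Its total variation is at most $\{8/3+o(1)\}S$, and $N(\mathbb R)=O(w)$. Its positive and negative parts $N_\pm$ therefore have masses at most $\{4/3+o(1)\}S$.

Define

$$\psi_\pm(t)=\int\!\!\int_0^1\frac{e^{itxy}-1-itxy}{x^2}\,\frac{dy}y\,N_\pm(dx),$$

the integrand being extended by continuity at $x=0$. These are the exponents of centred distributions $G_\pm\in\mathscr L$, with $\rho=x^{-2}N_\pm$ away from $0$. Their variances are $N_\pm(\mathbb R)/2\le\{2/3+o(1)\}S$, and $(t\psi_\pm')''=-\varphi_{N_\pm}$.

The function $Y=\psi_+-\psi_--\Phi+iwt$ thus satisfies $(tY')''=0$ on $[-T,T]$, with $Y(0)=Y'(0)=0$. Hence $Y=0$ on this interval, that is,

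$$f(t)\,e^{\psi_-(t)}=g(t)\,e^{\psi_+(t)+iwt}\qquad(|t|\le T).\tag{21}$$

Put $\eta=\varepsilon/50$ and $\alpha=1/3-2\eta$. Let $G_0$ be the convolution of $\mathcal N(0,\alpha S)$ with the Student distribution with three degrees of freedom, scaled to have variance $\eta S$. Both factors belong to $\mathscr L$. Set

$$G=G_-*G_0,\qquad\tilde G=G_+*\delta_w*G_0.$$

These kernels belong to $\mathscr L$, and their variances are at most $\{1-\eta+o(1)\}S\le S$. So $Q=\mu*G$ and $\tilde Q=\tilde\mu*\tilde G$ belong to the required class.

Divide the observations by $S^{1/2}$, and let $q$ and $\tilde q$ be the resulting densities. The density $q$ is the convolution of a fixed Student density with a distribution of bounded second moment. Hence $q(x)\ge c/(1+x^4)$.

The Fourier transform of $q-\tilde q$ is $e^{-\alpha t^2/2}Z(t)$, where $Z$ is a difference of characteristic functions of distributions with bounded second moments. Thus $Z$, $Z'$ and $Z''$ are uniformly bounded. By (21), $Z$ vanishes for $t^2\le ST^2=64\Lambda/9$. Plancherel's formula gives

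$$\int\frac{(q-\tilde q)^2}q\le C\int(1+x^4)(q-\tilde q)^2\,dx\le C\int_{t^2\ge64\Lambda/9}(1+t^4)e^{-\alpha t^2}dt\le Ce^{-64(\alpha-\eta)\Lambda/9}.$$

The last expression is at most $C\exp\{-(\frac{64}{27}-\frac\varepsilon2)\Lambda\}$, and it bounds the Kullback–Leibler divergence of $\tilde Q$ from $Q$.

For $n\le\exp\{(\frac{64}{27}-\varepsilon)\Lambda\}$, Pinsker's inequality now bounds the total variation distance between $Q^{\otimes n}$ and $\tilde Q^{\otimes n}$ by $Ce^{-\varepsilon\Lambda/4}$. This tends to $0$, since $\Lambda\ge w^{-2}$. The two error probabilities of any estimator therefore sum to at least $1-2\varepsilon$ for small $w$. □

**Proof of Corollary 1.** Fix $\sigma$, and apply Theorem 3(ii) with $\varepsilon/2$ to each of the orders $2,\dots,r$. For small $w$ and $n\ge\exp\{(\frac{64}{27}+\varepsilon)\Lambda\}$, it gives $l(n)\le\Gamma/2$ throughout $\mathscr P_r(\sigma,\Delta,w)$. Theorem 2 then yields the error bound.

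By a change of scale, $n^*$ depends on $\sigma$ and $\Delta$ only through their ratio. The case $\sigma=1$ thus gives the upper bound in (3), uniformly in $\Delta\le\sigma$. Theorem 4 gives the lower bound. □
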